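\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\title{The Worst-Case Horizon of Exact Fairness\\ in Euclidean Ambulance Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving ambulances between bases from one round to the next can equalize how often the zones of a region are covered. We ask how many rounds this may take in the model of Lodi, Olivier, Pesant and Sankaranarayanan when travel times are Euclidean distances. Let $N$ be the rank of the matrix of benefits, which is at most the number of zones. For every fixed dimension $d\ge2$ and fixed fleet size, and without transition constraints, we prove that the worst-case number of rounds needed to attain exactly the best possible fairness is $N^{(1/2-1/(2d)+o(1))N}$. In the plane this is $N^{(1/4+o(1))N}$. The instances giving the lower bound have at most $N$ bases, $O(N)$ zones and unit demands. They admit perfect fairness with one relocation per round, and with twenty ambulances they cover more than 95\% of the zones in every round. The same construction determines the exponent of the largest degree of an indecomposable regular cover by unit balls, a geometric counterpart of a theorem of Alon and Vu.
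\end{abstract}

\section{Introduction}

A scarce resource often cannot be shared evenly in a single decision. When the decision is repeated, those who lose in one round can be compensated in another. The value of this idea depends on how long the compensation takes.

\citet{LOPS} formalize this as \emph{fairness over time} and apply it to ambulance allocation. They give closed forms for the number of rounds needed for perfect fairness when the feasible set is simplicial and each stakeholder benefits only from its own share. Ambulances fall outside these cases, since one vehicle serves many zones. For general feasible sets, they propose an integer program for the shortest horizon that attains the best fairness, and they observe that it can be long: one example with fractional benefits needs 1109 rounds. They leave it without a bound. The framework is extended to other ways of aggregating utilities by \citet{LSW}, and \citet{ILNN} study how many rounds suffice for fair repeated division of indivisible items.

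For arbitrary $0/1$ benefits, the question is essentially a classical one. A perfectly fair schedule is a regular multi-hypergraph on the stakeholders, and a shortest one has no smaller regular part. \citet{AB} studied the largest degree of such a hypergraph on $n$ vertices. \citet{AV}, building on \citet{Has}, proved that it is $n^{(1/2+o(1))n}$. This is the closest earlier result that we know of. It gives no lower bound for ambulances in the plane, where the sets of covered zones are cut out by disks and are far from arbitrary.

Geometric set systems are well understood in discrepancy theory, where the exponent $1/2-1/(2d)$ is familiar \citep{Ale,Mat}, and incidence matrices of points and halfplanes can have many large singular values \citep{Cha}. Large determinants do not imply long schedules, however. The horizon is a denominator \emph{in lowest terms}, and the determinants in Cramer's rule may cancel almost entirely. Preventing this cancellation under geometric constraints is the main difficulty.

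\paragraph{Our Contributions.}
Fix a dimension $d\ge2$ and a fleet size $m$. Let $T_{d,m}(N)$ be the largest number of rounds needed to attain the best fairness, over Euclidean instances without transition constraints whose benefit matrix has rank at most $N$. We prove that, for large $N$,
\begin{equation}\label{eq:main}
\left(\frac{c\,N^{1-1/d}}{(\log N)^{3(d-1)}}\right)^{N/2}\ \le\ T_{d,m}(N)\ \le\ \left(C\,N^{1-1/d}\right)^{N/2},
\end{equation}
where $c,C>0$ depend only on $d$ and $m$. Thus geometry lowers the exponent from $1/2$ to $1/2-1/(2d)$, and no further. In particular, any extension of the horizon guarantees of \citet{LOPS} to their ambulance model must allow superexponentially many rounds, even for one vehicle in the plane.

The upper bound is a short application of known tools. The lower bound is the main result. We construct an incidence matrix of points and halfspaces with two maximal square submatrices that share almost all their rows, one unimodular and the other of nearly the largest possible determinant. The few rows in which they differ let us remove all cancellation at a small cost.

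Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:simple} proves the upper bound. Section~\ref{sec:general} contains the construction with halfspaces. Section~\ref{sec:amb} turns it into an ambulance instance and derives the geometric version of the theorem of Alon and Vu. Section~\ref{sec:conc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

We use the ambulance model of \citet{LOPS} with Euclidean travel times and response threshold $1$. The letters $c$ and $C$ denote positive constants that depend at most on $d$ and $m$ and may change from line to line. The same dependence is allowed in $O(\cdot)$. Logarithms are natural. An integer vector is \emph{primitive} if its coordinates have greatest common divisor $1$.

\begin{Def}[Euclidean instance]
An instance has $n$ zones at points of $\R^d$, not necessarily distinct, a subset $\mathcal B$ of zones called bases, $m$ ambulances, demands $\zeta_i\in\{1,\dots,m\}$ and a coverage level $f\in(0,1]$. A configuration is a vector $x\in\Z_{\ge0}^{\mathcal B}$ with $\sum_jx_j\le m$. It covers zone $i$ if it places at least $\zeta_i$ ambulances within distance $1$ of that zone. Its benefit $\tau(x)\in\{0,1\}^n$ is the indicator vector of the covered zones. The set $\mathcal X$ of feasible configurations consists of those that cover at least $fn$ zones, and is assumed nonempty.
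\end{Def}

\begin{Def}[Benefit matrix and rank]
The benefit matrix $A$ has the columns $\tau(x)$, $x\in\mathcal X$. The rank of the instance is the rank of $A$ over $\R$.
\end{Def}

The rank is at most $n$ and at most the number of distinct benefit vectors. For $m=1$ it is at most the number of bases.

\begin{Def}[Horizon]
A schedule of length $T\ge1$ is a sequence $x(1),\dots,x(T)\in\mathcal X$. Its unfairness is $\max_iy_i-\min_iy_i$, where $y=\frac1T\sum_t\tau(x(t))$. It is perfectly fair if its unfairness is $0$. Let $\phi^\star$ be the least unfairness over schedules of all lengths. The horizon of the instance is the least length of a schedule with unfairness $\phi^\star$. We write $T_{d,m}(N)$ for the largest horizon of an instance in $\R^d$ with $m$ ambulances and rank at most $N$.
\end{Def}

The value $\phi^\star$ is attained, because it is the minimum of $g-h$ over the pointed rational polyhedron
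\[
\mathcal P(A)=\{(q,g,h):\ q\ge0,\ \one^{\mathsf T}q=1,\ h\one\le Aq\le g\one\}.
\]
Here $q$ lists the frequencies of the configurations. Up to scaling, this is the continuous master problem of \citet{LOPS}. Their \emph{transition constraint} with limit $r$ requires $\|x(t+1)-x(t)\|_1\le2r$. We impose it only where we say so.

\begin{Ex}
Put five zones, all of them bases, at the vertices of a regular pentagon of side $1$. Let $m=1$ and $f=3/5$. Each base covers itself and its two neighbours. The matrix $A$ is nonsingular, so a perfectly fair schedule uses all five bases equally often. The rank and the horizon are both $5$.
\end{Ex}

\section{Simple Bounds}\label{sec:simple}

\subsection{Arbitrary Benefit Matrices}

Let $\Delta(A)\ge1$ be the largest absolute value of a minor of $A$, the empty minor being $1$.

\begin{lemma}\label{lem:vertex}
Let $A$ be a $0/1$ matrix of rank at most $N$. At every vertex of $\mathcal P(A)$, the vector $q$ has at most $N+1$ nonzero coordinates, with a common denominator at most $(N+3)^3\Delta(A)$.
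\end{lemma}

\begin{proof}
A vertex solves a nonsingular square system of tight constraints. Delete the constraints $q_j=0$ of this system together with their variables, and let $s$ variables $q_j$ remain. Expand the determinant, now of order $s+2$, along the columns of $g$ and $h$, and then along the row $\one^{\mathsf T}$ where it is still present. This gives at most $(s+2)^3$ terms. Each is zero or, up to sign, a minor of $A$ of order $s$ or $s-1$. Some term is nonzero, so $s\le N+1$. Cramer's rule completes the proof.
\end{proof}

Hence the horizon is at most $(N+3)^3\Delta(A)$. For arbitrary travel times, Hadamard's inequality gives $\Delta(A)\le N^{N/2}$. For one ambulance on a line, $A$ is an interval matrix and $\Delta(A)=1$, so the horizon is polynomial.

\subsection{Euclidean Benefit Matrices}

We use the theorem on spanning paths with low crossing number of \citet{CW}, in the sharp form that follows from \citet{Hau}; see \citet[Chapter~5]{Mat}. For $d\ge2$, any $s$ points of $\R^d$ can be ordered so that every ball separates at most $Cs^{1-1/d}$ consecutive pairs. A ball separates a pair if it contains exactly one of its two points.

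\begin{theorem}\label{thm:upper}
Fix $d\ge2$ and $m\ge1$. Every instance of rank at most $N$ has $\Delta(A)\le(CN^{1-1/d})^{N/2}$. Consequently, the upper bound in \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Take a square submatrix of order $s\le N$. Group its zones by demand, order each group as above, and concatenate the at most $m$ groups. Within a group, consecutive entries of a column can differ only if the unit ball around one of its ambulances separates the two zones. So each column changes value $O(s^{1-1/d})$ times. Replace every row but the first by its difference with the preceding row. The determinant is unchanged, and each column now has squared norm $O(s^{1-1/d})$. Apply Hadamard's inequality, and then Lemma~\ref{lem:vertex}.
\end{proof}

\begin{remark}\label{rem:trans}
Suppose that some perfectly fair schedule obeys a transition constraint. Then one does so with length at most $|\mathcal X|^2(N+3)^3\Delta(A)$, where $|\mathcal X|\le(|\mathcal B|+1)^m$.

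Indeed, let $S$ be the set of configurations used. The points of $\mathcal P(A)$ with $g=h$ and $q$ supported on $S$ form a bounded face. For each $j\in S$, take a vertex of this face with $q_j>0$ and clear its denominators. Add these vectors and multiply by $|S|$. The resulting counts are perfectly fair and are all at least $|S|$. The permitted transitions connect $S$, and a depth-first traversal of a spanning tree visits each configuration at most $|S|$ times. The remaining rounds are spent by staying in place.
\end{remark}

\section{Halfspaces with Large Balancing Weights}\label{sec:general}

For closed halfspaces $H_1,H_2,\dots$ and real weights $w_1,w_2,\dots$ of either sign, write $F_w=\sum_jw_j\one_{H_j}$. This section proves the following.

\begin{theorem}\label{thm:weights}
Fix $d\ge2$. For every large $b$ there are $b'\le b$ halfspaces in $\R^d$, a set $P$ of at most $b'$ points off their boundaries, and a primitive vector $w^\star\in\Z^{b'}$ with these properties.
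\begin{enumerate}
\item $F_w$ is constant on $P$ if and only if $w\in\R w^\star$, and the constant is then $0$.
\item $w^\star$ has a coordinate at least $\Lambda$ and a coordinate at most $-\Lambda$, where
\[
\Lambda=\left(c\,b^{1-1/d}/(\log b)^{3(d-1)}\right)^{b/2}.
\]
\item The outer normals of the halfspaces have positive inner product with a common vector.
\end{enumerate}
\end{theorem}

\subsection{A Unimodular Minor Next to a Large Minor}

Call a halfspace \emph{positive} if it has the form $\{p:a^{\mathsf T}p\le1\}$ with all $a_i>0$.

\begin{theorem}\label{thm:minors}
Fix $d\ge2$, let $M$ be a large integer, and put $\nu=M^d$. There are $\nu$ points and $k$ positive halfspaces in $\R^d$, with $0\le\nu-k\le C\nu/(\log M)^2$, whose $\nu\times k$ incidence matrix $Y$ has two sets $I,J$ of $k$ rows such that
\[
|\det Y_I|=1,\qquad|\det Y_J|\ge\left(cM/(\log M)^3\right)^{(d-1)\nu/2}.
\]
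\end{theorem}

In logarithmic coordinates, all positive halfspaces are translates of one set. This allows us to average a Fourier transform over translations, as in Beck's method for discrepancy \citep[see][Chapter~7]{Mat}. Put
\[
Q=\frac{M}{(\log M)^3},\qquad W=\lceil8dQ\log M\rceil,\qquad K=\Big\{t\in\R^d:\sum_{i=1}^de^{t_i/Q}\le1\Big\}.
\]
Note that $W=O(M/(\log M)^2)$. For a function $\varphi$ on $\R^d$ or $\Z^d$, define the mixed difference
\[
\nabla\varphi(t)=\sum_{\epsilon\in\{0,1\}^d}(-1)^{\epsilon_1+\dots+\epsilon_d}\varphi(t+\epsilon),
\]
and let $\psi=\nabla\one_K$. The set $K$ lies in the negative orthant and is closed under decreasing coordinates. Hence $\psi$ vanishes outside $K$, and clearly $|\psi|\le2^d$. Write $\mathrm e(s)=e^{2\pi\mathrm is}$ and $\omega(\xi)=\prod_{i}|1-\mathrm e(\xi_i)|$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:fourier}
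For large $M$, the following hold.
\begin{enumerate}
\item The set $Z=\{t\notin[-W,0]^d:\psi(t)\ne0\}$ has volume $O(M^{-3d})$.
\item For every $\xi\in(0,1)^d$, we have $\left|\int\psi(t)\,\mathrm e(\xi^{\mathsf T}t)\,dt\right|^2\ge cQ^{d-1}\omega(\xi)^2$.
\end{enumerate}
\end{lemma}

We also need mixed discriminants. For $\nu\times\nu$ matrices $C_1,\dots,C_\nu$, let $D(C_1,\dots,C_\nu)$ be the coefficient of $t_1\cdots t_\nu$ in $\det(\sum_vt_vC_v)$. It is multilinear, and $D(\eta_1\eta_1^*,\dots,\eta_\nu\eta_\nu^*)=|\det(\eta_1,\dots,\eta_\nu)|^2$ for complex vectors $\eta_v$. \citet[Theorem~4.1]{Gur} proved that if the $C_v$ are Hermitian positive semidefinite, have trace $1$ and sum to the identity, then
\begin{equation}\label{eq:gurvits}
D(C_1,\dots,C_\nu)\ge\nu!/\nu^\nu\ge e^{-\nu}.
\end{equation}
\citet{NS} use an inequality of this kind to pick vectors from prescribed classes with a large determinant. We classify halfspaces by the lexicographically last grid point that they contain. Any choice of one halfspace per class is then triangular.

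\begin{proof}[Proof of Theorem~\ref{thm:minors}]
\textbf{Part 1: a random pattern.}
Let $\Theta$ be the set of $\theta\in[0,1)^d$ such that $\theta+\Z^d$ misses $Z$. Its complement in $[0,1)^d$ has volume at most $\vol Z$. For $\theta\in\Theta$, the set $\{u\in\Z^d:u+\theta\in K\}$ is nonempty and bounded above in each coordinate. It therefore has a lexicographically largest element $u_\theta$. Define
\[
K_\theta=\{u\in\Z^d:u+u_\theta+\theta\in K\},\qquad\chi_\theta(u)=\nabla\one_{K_\theta}(u)=\psi(u+u_\theta+\theta).
\]
The lexicographically largest element of $K_\theta$ is $0$, so $\chi_\theta(0)=1$. All points of $\theta+\Z^d$ at which $\psi\ne0$ lie in $[-W,0]^d$, and $u_\theta+\theta$ is one of them. Hence $\chi_\theta$ is supported in $[-W,W]^d$.

For a finitely supported function $\chi$ on $\Z^d$, write $\widehat\chi(\xi)=\sum_u\chi(u)\mathrm e(\xi^{\mathsf T}u)$. We use the $\nu$ frequencies
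\[
\Xi=\Big\{\frac1{2M},\frac3{2M},\dots,\frac{2M-1}{2M}\Big\}^d.
\]
On $\Xi$ we have $\omega\ge(2/M)^d$. Also $\prod_{\xi\in\Xi}\omega(\xi)\ge1$, because the product of $1-z$ over the roots of $z^M+1$ equals $2$.

Let $\theta$ be uniform on $\Theta$, and put $S(\xi)=\mathbb E|\widehat{\chi_\theta}(\xi)|^2$. Translations do not change the modulus of a Fourier transform, and $\vol\Theta\le1$. Therefore
\[
\sqrt{S(\xi)}\ \ge\ \int_\Theta\Big|\sum_{u\in\Z^d}\psi(u+\theta)\,\mathrm e(\xi^{\mathsf T}(u+\theta))\Big|\,d\theta\ \ge\ \Big|\int_{\Theta+\Z^d}\psi(t)\,\mathrm e(\xi^{\mathsf T}t)\,dt\Big|.
\]
The set where $\psi\neq0$ has volume at most $((W+1)^d+1)\vol Z=O(M^{-2d})$ outside $\Theta+\Z^d$. For $\xi\in\Xi$, the integral over all of $\R^d$ has modulus at least $cM^{-d}$ by Lemma~\ref{lem:fourier}. So, for large $M$, the restricted integral retains at least half of that modulus. Thus $S(\xi)\ge cQ^{d-1}\omega(\xi)^2$ on $\Xi$, and
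\begin{equation}\label{eq:S}
\prod_{\xi\in\Xi}S(\xi)\ge(cQ^{d-1})^\nu.
\end{equation}

\textbf{Part 2: one pattern per grid point.}
Let $V=\{1,\dots,M\}^d$. Choose independent uniform $\theta_v\in\Theta$ for $v\in V$, and set
\[
\chi_v(u)=\chi_{\theta_v}(u-v),\qquad\eta_v=\left(\frac{\widehat{\chi_v}(\xi)}{\sqrt{\nu S(\xi)}}\right)_{\xi\in\Xi},\qquad C_v=\mathbb E\,\eta_v\eta_v^*.
\]
Each $C_v$ is positive semidefinite, with all diagonal entries $1/\nu$. Its $(\xi,\xi')$ entry is $\mathrm e((\xi-\xi')^{\mathsf T}v)$ times a number independent of $v$. For $\xi\ne\xi'$ these entries sum to zero over $V$. Hence the $C_v$ have trace $1$ and sum to the identity. By independence, multilinearity and \eqref{eq:gurvits}, we get $\mathbb E|\det(\eta_v)_{v\in V}|^2\ge e^{-\nu}$. In view of \eqref{eq:S}, we can fix the $\theta_v$ so that
\[
\Phi=\big(\widehat{\chi_v}(\xi)/\sqrt\nu\big)_{\xi\in\Xi,\,v\in V}\qquad\text{satisfies}\qquad|\det\Phi|^2\ge(cQ^{d-1})^\nu.
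\]

Let $I=\{W+1,\dots,M-W\}^d$ and $k=|I|$. Then $\nu-k\le2dWM^{d-1}=O(\nu/(\log M)^2)$. Every column of $\Phi$ has norm at most $2^d(2W+1)^d\le\nu$. Deleting the columns outside $I$ thus divides the Gram determinant by at most $\nu^{2(\nu-k)}=e^{O(\nu)}$. For $v\in I$, the function $\chi_v$ is supported in $V$. On such functions, the map $\chi\mapsto(\widehat\chi(\xi)/\sqrt\nu)_{\xi\in\Xi}$ is an isometry. It follows that $\Psi=(\chi_v(u))_{u\in V,\,v\in I}$ satisfies
\begin{equation}\label{eq:gram}
\det(\Psi^{\mathsf T}\Psi)\ge(cQ^{d-1})^\nu.
\end{equation}

\textbf{Part 3: points and halfspaces.}
For $u\in\Z^d$, let $p_u=(e^{u_1/Q},\dots,e^{u_d/Q})$. For $v\in I$, let $H_v$ be the positive halfspace with coefficients $a_i=\exp((u_{\theta_v}+\theta_v-v)_i/Q)$. Then $p_u\in H_v$ exactly when $u-v\in K_{\theta_v}$. Let $Y$ be the incidence matrix of the points $p_u$, $u\in V$, and these halfspaces. The lexicographically last $u$ with $p_u\in H_v$ is $v$. Hence $Y_I$ is triangular with unit diagonal.

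Since $K_{\theta_v}$ is bounded above, telescoping gives $\one_{H_v}(p_u)=\sum_{u'\ge u}\chi_v(u')$, where $u'\ge u$ is meant coordinatewise. This sum vanishes if some $u_i>M$. Consequently $\Psi=\nabla_VY$, where $\nabla_V$ extends a function on $V$ by zero, applies $\nabla$, and restricts to $V$. The operator norm of $\nabla_V$ is at most $2^d$, so
\[
\det(Y^{\mathsf T}Y)\ge4^{-dk}\det(\Psi^{\mathsf T}\Psi).
\]
By the Cauchy--Binet formula, the left side is the sum of at most $2^\nu$ terms $(\det Y_J)^2$. Together with \eqref{eq:gram}, this gives the required $J$.
\end{proof}

\subsection{Removing Cancellation}

We next make the maximal minors of a matrix coprime by changing two entries per row. Perturbations that simplify the Smith form are a known device in computer algebra \citep{EGV}. We need one that is sparse and does not decrease the determinant. We use the bound of \citet{Iwa} on Jacobsthal's function: there is an absolute constant $C_0$ such that, for every integer $a\ne0$, any run of at least $C_0(1+\log|a|)^2$ consecutive integers contains one coprime to $a$.

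\begin{lemma}\label{lem:coprime}
Let $\nu$ be large and $1\le\rho\le\nu$. Let $G$ be a nonsingular integer $\rho\times\rho$ matrix with entries at most $\nu^\nu$ in absolute value. There are integers $\lambda_i,\mu_i\in[-\nu^5,\nu^5]$ such that the solutions $z\in\R^{\rho+1}$ of
\begin{equation}\label{eq:pert}
\sum_{j=1}^\rho G_{ij}z_j+\lambda_iz_i+\mu_iz_{i+1}=0,\qquad i=1,\dots,\rho,
\end{equation}
form a line, and every nonzero integer solution has $|z_{\rho+1}|\ge|\det G|$.
\end{lemma}

\begin{proof}
Start from $G$ with a zero column appended. For $i=1,\dots,\rho$ in turn, add $\lambda_i$ to entry $(i,i)$ and then $\mu_i$ to entry $(i,i+1)$. We ensure that, after step $i$:
\begin{itemize}
\item[(a)] the leading $i\times i$ minor $\delta_i$ is nonzero;
\item[(b)] the leading $i\times(i+1)$ block maps $\Z^{i+1}$ onto $\Z^i$;
\item[(c)] the first $\rho$ columns have determinant at least $|\det G|$ in absolute value.
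\end{itemize}
These hold for $i=0$, with $\delta_0=1$. The absolute value of the determinant in (c) is a convex function of any single entry. So, given one positive and one negative candidate for an increment, at least one of the two preserves (c).

The minor $\delta_i$ is affine in $\lambda_i$, with slope $\delta_{i-1}\ne0$. Each of $\{1,2\}$ and $\{-1,-2\}$ therefore contains a value that gives (a). Choose one that preserves (c).

Now let $G_0$ be the leading $(i-1)\times(i+1)$ block. By (b) at the previous step, its first $i$ columns generate $\Z^{i-1}$. Hence its kernel contains an integer vector with last coordinate $1$. On this vector, the first $i+1$ entries of row $i$ take the value $\beta+\mu_i$, for some integer $\beta$. The kernel also contains the vector of cofactors of the last row of the leading $i\times i$ block, followed by a zero. On this vector, row $i$ takes the value $\delta_i$. If $\gcd(\delta_i,\beta+\mu_i)=1$, then row $i$ maps the integer kernel of $G_0$ onto $\Z$. Since $G_0$ is onto, (b) follows.

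We have $|\delta_i|\le(\nu(\nu^\nu+\nu^5))^\nu$, so $\log|\delta_i|=O(\nu^2\log\nu)$. By Iwaniec's bound, both $[1,\nu^5]$ and $[-\nu^5,-1]$ contain a suitable $\mu_i$. Choose one that preserves (c).

At the end, (b) says that the matrix has rank $\rho$ and coprime maximal minors. The signed maximal minors thus form a primitive vector that spans the kernel. By (c), its last coordinate has absolute value at least $|\det G|$.
\end{proof}

\subsection{Realizing Linear Equations}

The perturbation is implemented with additional halfspaces, in the spirit of the classical encodings of arithmetic by points and lines. Any finite family of positive halfspaces misses some open ball, far out along the positive diagonal. We denote such a ball by $O$.

\begin{Def}[Additive system]
An additive system over positive halfspaces $H_1,\dots,H_k$ has unknowns $w\in\R^k$ and $z_1,\dots,z_l$, with $l\ge1$. Its finitely many equations are attached to distinct points $p$ and have the form
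\[
F_w(p)=z_{i_1}+\dots+z_{i_t}.
\]
The sum may be empty or contain repetitions, and each $z_i$ occurs in some equation. The size of the system is the total number of terms on the right-hand sides.
\end{Def}

An equation attached to a point of $O$ says that a sum of $z$-variables is zero.

\begin{lemma}\label{lem:realize}
Given an additive system of size $s$, one can add at most $4s$ halfspaces, label each with one of the symbols $\pm z_i$ so that all $2l$ symbols are used, and find a finite set $P$ with the following property. A weighted sum of the indicators of all the halfspaces is constant on $P$ if and only if, for some solution $(w,z)$, the old halfspaces have weights $w$ and the new ones have the weights given by their labels. The constant is then $0$. Moreover, all outer normals have positive inner product with a common vector.
\end{lemma}

\begin{proof}
Mark the points to which equations are attached. Choose distinct lines $\ell_1,\dots,\ell_l$ that meet $O$ and avoid these points. For each occurrence of $z_i$ in the equation at $p$, mark a new point $p'\in\ell_i\cap O$ and draw the line through $p$ and $p'$, called a \emph{connector}. Choose $p'$ so that it lies on no earlier line other than $\ell_i$, and so that the connector contains no earlier marked point other than $p$. Since $p\notin\ell_i$, only finitely many choices are excluded. There are $l+s\le2s$ lines in all.

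Extend the lines to distinct hyperplanes, each containing only the marked points of its line. For $d=2$ nothing needs to be done. Each hyperplane meets $O$. For each one, choose two \emph{test points} in $O$ that lie strictly on opposite sides of it and strictly on the same side of every other hyperplane. Let $P$ consist of the marked points and the test points.

Take a vector $v$ with positive coordinates that is parallel to none of the hyperplanes. Write each hyperplane as $a^{\mathsf T}p=\beta$ with $a^{\mathsf T}v>0$, and add the two halfspaces $a^{\mathsf T}p\le\beta+\varepsilon$ and $a^{\mathsf T}p\le\beta-\varepsilon$. Take $\varepsilon>0$ so small that the only points of $P$ in the closed slab between their boundaries are those on the hyperplane. All outer normals, old and new, have positive inner product with $v$.

Suppose that the weighted sum is constant on $P$. Comparing the two test points of a hyperplane shows that its two halfspaces have opposite weights, say $\gamma$ and $-\gamma$ in the order above. On $P$, the pair contributes $\gamma$ at the marked points of its line and $0$ elsewhere. The sum therefore vanishes at the test points, so the constant is $0$. Let $z_i$ be the value of $\gamma$ for $\ell_i$. At a marked point $p'\in\ell_i$, vanishing says that its connector has $\gamma=-z_i$. At an equation point $p$, vanishing then says that $F_w(p)-z_{i_1}-\dots-z_{i_t}=0$. This defines the labels and proves one direction. The same evaluations prove the converse.
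\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Take $Y$, $I$ and $J$ from Theorem~\ref{thm:minors}, and let $\rho=|J\setminus I|=|I\setminus J|$. Then $1\le\rho\le\nu-k$. By Cramer's rule, the entries of $Y_JY_I^{-1}$ are integers of absolute value at most $k!\le\nu^\nu$. Its rows indexed by $I\cap J$ are the corresponding unit vectors. So its block $G$ with rows $J\setminus I$ and columns $I\setminus J$ has $|\det G|=|\det Y_J|$.

Apply Lemma~\ref{lem:coprime} to $G$, and consider the following system in $w\in\R^k$, $z\in\R^{\rho+1}$ and $z'\in\R^\rho$:
\begin{subequations}
\begin{gather}
(Yw)_{I\cap J}=0,\qquad(Yw)_{I\setminus J}=(z_1,\dots,z_\rho)^{\mathsf T},\qquad(Yw)_{J\setminus I}=z',\label{eq:sysa}\\
z'_i+\lambda_iz_i+\mu_iz_{i+1}=0,\qquad i=1,\dots,\rho.\label{eq:sysb}
\end{gather}
\end{subequations}
For each $z$, equations \eqref{eq:sysa} have a unique solution $(w,z')$, and it satisfies $z'=G(z_1,\dots,z_\rho)^{\mathsf T}$. Thus \eqref{eq:sysb} becomes \eqref{eq:pert}. The solutions form a rational line, and every nonzero integer solution has $|z_{\rho+1}|\ge|\det Y_J|$.

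Equations \eqref{eq:sysa} are already additive. For any variable $\alpha$, the equations $\alpha+\alpha'=0$ and $\alpha+\alpha+\alpha''=0$ define new variables equal to $-\alpha$ and $-2\alpha$. Writing $\lambda_i$ and $\mu_i$ in binary, we can therefore replace each equation in \eqref{eq:sysb} by additive equations with $O(\log\nu)$ terms in total. All new variables are determined by $z$. The resulting additive system has size $O(\rho\log\nu)=O(\nu/\log M)$.

Lemma~\ref{lem:realize} now gives $b'\le\nu(1+C/\log M)$ halfspaces and a set $P$ with Properties 1 and 3, where $w^\star$ is a primitive vector on the line of solutions. Every variable of the system is a coordinate of the weight vector, and so is $-z_{\rho+1}$. Hence $w^\star$ has coordinates of both signs with absolute value at least $|\det Y_J|$.

Fix $p_0\in P$. The equations $F_w(p)=F_w(p_0)$ define a line in $\R^{b'}$, so $b'-1$ of them suffice. Keep only $p_0$ and the corresponding points. Then enlarge each halfspace slightly, so that no point of $P$ is on its boundary and no incidence changes.

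Finally, let $M$ be the largest integer with $M^d(1+C/\log M)\le b$. Then $b-\nu=O(b/\log b)$. Replacing $\nu$ by $b$ and $M$ by $b^{1/d}$ in the bound of Theorem~\ref{thm:minors} changes it by a factor $e^{O(b)}$. This gives Property 2.
\end{proof}

\section{Ambulance Location and Relocation}\label{sec:amb}

Three things remain to be arranged. Numbers of rounds must be nonnegative. Bases are zones, and must themselves be treated fairly. Finally, the model lets us exclude configurations only through the coverage level.

\subsection{One Town}

\begin{lemma}\label{lem:town}
Let $b$ and $\Lambda$ be as in Theorem~\ref{thm:weights}. There are a town in $\R^d$, with at most $2b+1$ zones of demand $1$ and at most $b+1$ bases, and a nonnegative integer vector $q^\star$ with sum $T_0\ge\Lambda$, such that the following hold.
\begin{enumerate}
\item A single ambulance that spends $q_j$ rounds at each base $j$ covers all zones equally often if and only if $q=\lambda q^\star$ for an integer $\lambda\ge0$. Each zone is then covered $\lambda T_0/2$ times.
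\item Some two bases $0$ and $j_0$, with $q^\star_{j_0}>0$, together cover the town.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the objects of Theorem~\ref{thm:weights}, and write $H_j=\{p:a_j^{\mathsf T}p\le\beta_j\}$ with $\|a_j\|=1$. Let $e_d$ be the last coordinate vector. By Property 3, a rotation followed by a strong contraction of the last coordinate lets us assume that $\|a_j-e_d\|\le1/4$ for all $j$. Changing the sign of $w^\star$ if needed, assume also that $\sigma=\sum_jw^\star_j\ge0$. Let $U=\{j:w^\star_j<0\}$ and $L=\{j:w^\star_j\ge0\}$. Add an index $0$, with $a_0=e_d$ and $\beta_0<a_0^{\mathsf T}p$ for all $p\in P$.

For a large number $R$, place base $j$ at $(\beta_j-R)a_j$ if $j\in L$, and at $(\beta_j+R)a_j$ if $j\in U\cup\{0\}$. We have
\[
\|p-(\beta_j\mp R)a_j\|^2=R^2\pm2R(a_j^{\mathsf T}p-\beta_j)+\|p-\beta_ja_j\|^2.
\]
So the ball of radius $R$ around base $j$ meets $P$ in $P\cap H_j$ if $j\in L$, in $P\setminus H_j$ if $j\in U$, and in all of $P$ if $j=0$. Up to terms bounded independently of $R$, two bases in the same group ($L$ or $U\cup\{0\}$) are at distance at most $R/2$, and two bases in different groups are at distance at least $3R/2$. Scale by $1/R$. The zones of the town are the points of $P$ and the bases.

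Given $q$, put $w_j=q_j$ for $j\in L$ and $w_j=-q_j$ for $j\in U$. The number of rounds in which a zone is covered is
\[
\begin{array}{ll}
q_0+\sum_{j\in U}q_j+F_w(p)&\text{for }p\in P,\\[2pt]
q_0+\sum_{j\in U}q_j&\text{for a base in }U\cup\{0\},\\[2pt]
\sum_{j\in L}q_j&\text{for a base in }L.
\end{array}
\]
These all agree exactly when $w=\lambda w^\star$ and $q_0=\lambda\sigma$ for some $\lambda$. Since $w^\star$ is primitive and $q$ is a nonnegative integer vector, $\lambda$ is a nonnegative integer. So we take $q^\star_0=\sigma$ and $q^\star_j=|w^\star_j|$ for $j\ge1$. The sum is $T_0=2\sum_{j\in L}w^\star_j\ge\Lambda$, which proves the first claim. For the second, take any $j_0$ with $w^\star_{j_0}>0$.
\end{proof}

\subsection{The Final Instance}

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $m\ge1$. For every large $N$ there is an instance in $\R^d$ with $m$ ambulances, unit demands, rank at most $N$, at most $N$ bases, at most $2mN$ zones and coverage level $f>1-1/m$, such that:
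\begin{enumerate}
\item every perfectly fair schedule has length at least $\left(cN^{1-1/d}/(\log N)^{3(d-1)}\right)^{N/2}$;
\item some perfectly fair schedule obeys the transition constraint with $r=1$.
\end{enumerate}
Consequently \eqref{eq:main} holds, and $T_{d,m}(N)=N^{(1/2-1/(2d)+o(1))N}$.
\end{theorem}

\begin{proof}
Take the town of Lemma~\ref{lem:town} with $b=N-m$, and let $t$ be its number of zones. Add $m-1$ villages, at distance more than $1$ from the town and from each other. Each village has diameter less than $1$ and consists of $t-1$ zones, one of which is a base. There are at most $N$ bases and $n=m(t-1)+1\le2mN$ zones. Set $f=1-(t-1)/n>1-1/m$.

A configuration is feasible exactly when it leaves at most $t-1$ zones uncovered. In particular, it has an ambulance in the town. There are two types of feasible configuration.
\begin{itemize}
\item[(A)] Every village has an ambulance. Then the town has exactly one. It may stand at any base, because a base covers itself.
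\item[(B)] Some village has no ambulance. Then all zones outside that village are covered. This is possible for each village: use bases $0$ and $j_0$ and the bases of the other $m-2$ villages.
\end{itemize}
There are at most $(b+1)+(m-1)=N$ distinct benefit vectors, so the rank is at most $N$.

\textbf{Part 1.} Rounds of type B cover the whole town. In a perfectly fair schedule, the rounds of type A must therefore cover its zones equally often, so their counts are $\lambda q^\star$. If $\lambda=0$, then the town is always covered and some village is not, which is unfair. Hence the length is at least $T_0\ge\Lambda$. Replacing $N-m$ by $N$ in $\Lambda$ affects only the constant $c$.

\textbf{Part 2.} Use the rounds of type A with counts $q^\star$, and $T_0/2$ rounds of type B for each village. Every zone is missed exactly $T_0/2$ times, so the schedule is perfectly fair. For $m=1$, any order obeys the transition constraint. For $m\ge2$, start with the rounds of type B, keeping two ambulances at $0$ and $j_0$. Changing the uncovered village takes one relocation. Then move the ambulance at base $0$ to the uncovered village. This gives the configuration of type A at $j_0$, which is used because $q^\star_{j_0}>0$. From then on, only the ambulance in the town moves.

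Thus $\phi^\star=0$, and Part 1 gives the lower bound in \eqref{eq:main}. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
For $m=20$ the coverage level exceeds 95\%, the main level used in the experiments of \citet{LOPS}. Since Theorem~\ref{thm:main} concerns perfect fairness, its lower bound holds for every unfairness function in their sense and every transition limit $r\ge1$.
\end{remark}

\subsection{Indecomposable Covers}

A \emph{regular cover} of degree $D\ge1$ of a finite point set is a multiset of unit balls, each containing some point of the set, such that every point lies in exactly $D$ balls. It is \emph{indecomposable} if no proper sub-multiset is a regular cover.

\begin{theorem}\label{thm:covers}
For fixed $d\ge2$, the largest degree of an indecomposable regular cover of at most $n$ points in $\R^d$ is $n^{(1/2-1/(2d)+o(1))n}$.
\end{theorem}

\begin{proof}
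For the lower bound, use the construction of Lemma~\ref{lem:town} with $b=n$. Keep only the points of $P$, and take the ball around each base $j\ge1$ with multiplicity $|w^\star_j|$. No $\one_{H_j}$ is constant on $P$, by Properties 1 and 2 of Theorem~\ref{thm:weights}, so every ball meets $P$. The cover is regular of degree $\sum_{j\in U}|w^\star_j|\ge\Lambda$. The signed multiplicities of a regular sub-multiset form an integer multiple of $w^\star$, so the cover is indecomposable.

For the upper bound, let the columns of $A$ be the at most $2^n$ distinct subsets cut out by the balls of the cover, and let $q$ list their multiplicities. The proof of Theorem~\ref{thm:upper} gives $\Delta(A)\le(Cn^{1-1/d})^{n/2}$. Apply Lemma~\ref{lem:vertex} to the vertices of the face $g=h$ of $\mathcal P(A)$. By Carath\'eodory's theorem, $q=\sum_i\alpha_iq^i$ with at most $2^n$ terms, where $\alpha_i\ge0$ and each $q^i$ is a regular cover with $\|q^i\|_1\le(n+3)^3\Delta(A)$. If some $\alpha_i\ge1$, then indecomposability forces $q=q^i$. In either case the degree is at most $\|q\|_1\le2^n(n+3)^3\Delta(A)$.
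\end{proof}

\section{Conclusion}\label{sec:conc}

For a fixed fleet and Euclidean travel times in a fixed dimension $d\ge2$, we determined the worst-case horizon of exact fairness as a function of the rank $N$, up to a factor $(\log N)^{O(N)}$. For one ambulance, the same bounds hold with $N$ the number of bases. The horizon is then polynomial on a line and can be $N^{(1/4+o(1))N}$ in the plane. As a function of the total number $n$ of zones, our bounds give $2^{\Theta(n\log n)}$ but do not determine the constant in the exponent.

The lower bound is a statement about exactness. Without transition constraints, rounding the at most $N+1$ nonzero frequencies in Lemma~\ref{lem:vertex} gives unfairness at most $\phi^\star+2(N+1)/T$ for every length $T$. Our instances also rely on finely placed, tightly clustered zones. We do not know the right exponent when zones are spread evenly over the region, or whether the logarithmic factor in \eqref{eq:main} can be removed.

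\appendix

\section{Proof of Lemma~\ref{lem:fourier}}\label{app}

\textbf{Part 1.}
Let $t\in Z$. All its coordinates are negative. By symmetry, at the cost of a factor $d$, we may assume that the smallest is $t_1=-\sigma$, where $\sigma>W$. Since $\psi(t)\ne0$, there are $\epsilon_2,\dots,\epsilon_d\in\{0,1\}$ such that $(t_1,t_2+\epsilon_2,\dots,t_d+\epsilon_d)$ lies in $K$ but leaves $K$ when its first coordinate is increased by $1$. With $\kappa=e^{(1-\sigma)/Q}\le1/2$, this gives
\[
1-\kappa<\sum_{i=2}^de^{(t_i+\epsilon_i)/Q}\le1.
\]
Some term of the sum, say the one with index $j$, is at least $1/(2d)$. Fix $\sigma$, $\epsilon$, $j$ and the other $d-2$ coordinates, which lie in $[-\sigma,0]$. That term is then confined to a subinterval of $[1/(2d),1]$ of length at most $\kappa$. So $t_j$ is confined to an interval of length at most $2dQ\kappa$. Summing over $\epsilon$ and $j$,
\[
\vol Z\ \le\ CQ\int_W^\infty\sigma^{d-2}e^{-\sigma/Q}\,d\sigma\ \le\ CQ^de^{-W/(2Q)}\ \le\ CM^{-3d}.
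\]
In particular, $\psi$ is integrable.

\medskip
\noindent\textbf{Part 2.}
Let $s_1,\dots,s_d$ be complex numbers with positive real parts. The substitution $p_j=e^{t_j/Q}$ turns $\int_Ke^{s^{\mathsf T}t/Q}\,dt$ into Dirichlet's integral over the simplex. Shifting the argument of $\one_K$ by the $j$-th unit vector multiplies the integral by $e^{-s_j/Q}$. Therefore
\[
\int\psi(t)\,e^{s^{\mathsf T}t/Q}\,dt=Q^d\,\frac{\prod_j\Gamma(s_j)}{\Gamma(1+\sum_js_j)}\,\prod_j\big(1-e^{-s_j/Q}\big).
\]
Since $\psi$ is integrable and supported in the negative orthant, dominated convergence extends this identity to $s_j=\mathrm iy_j$, where $y_j=2\pi Q\xi_j>0$. Put $y_0=y_1+\dots+y_d$. For $y>0$ we have $|\Gamma(\mathrm iy)|^2=\pi/(y\sinh\pi y)$ and $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh\pi y$. Hence
\[
\left|\int\psi(t)\,\mathrm e(\xi^{\mathsf T}t)\,dt\right|^2=\omega(\xi)^2\,\frac{\pi^{d-1}Q^{2d}}{y_0y_1\cdots y_d}\cdot\frac{\sinh\pi y_0}{\prod_{j=1}^d\sinh\pi y_j}.
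\]
The last fraction is at least $1$, because $\sinh(\alpha+\beta)\ge\sinh\alpha\,\sinh\beta$ for $\alpha,\beta>0$. Finally, $y_0y_1\cdots y_d\le d(2\pi Q)^{d+1}$. The right side is thus at least $cQ^{d-1}\omega(\xi)^2$. \qed

\end{document}
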